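# Gradual Adversarial Self-Training Pays for Robust Generalization Only Once: Tight Error Bounds for Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual adversarial self-training (AST) carries a robust classifier through $T$ unlabeled domains, using $n$ samples from each. The error bound of Shi and Liu for this method charges three things in every domain: a fitting loss, the full domain discrepancy, and an adversarial Rademacher complexity. We prove a sharper bound for the same algorithm in the same multiclass setting. Drift within the attack radius costs nothing. The adversarial complexity is paid only in the last domain, and each earlier domain contributes the *square* of a *standard* complexity. If $\Gamma$ is the total fitting loss and $\mathfrak C_n,\widetilde{\mathfrak C}_n$ are the standard and adversarial complexities, the statistical error is $O(\sqrt{\Gamma\mathcal E}+\mathcal E)$ with $\mathcal E\approx T\mathfrak C_n^2+\widetilde{\mathfrak C}_n^2$. For finite classes, AST attains this error up to an absolute constant. When the drift is slow, pooling adjacent domains reduces the accumulated part of $\mathcal E$ to order $(L/\epsilon)^2\log|\mathcal F|/(nT)$, where $L$ is the path length, $\epsilon$ the attack radius and $\mathcal F$ the class. This decreases with $T$, and we show that no learner can improve its order.

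## 1 Introduction

A deployed classifier often meets data that move steadily away from its training distribution, while no new labels arrive. Gradual Domain Adaptation (GDA) models this situation by a labeled source domain followed by a sequence of unlabeled domains. The standard method is gradual self-training [14], in which each model labels the next domain for its successor. Its first error bound was exponential in the number $T$ of domains [14]. Later bounds are linear in $T$, with a sampling term of order $T/\sqrt n$ [20, 12].

Shi and Liu [18] brought adversarial robustness into GDA by training adversarially on the pseudo-labels. Their main result (Theorem 4.4 and Corollary 4.6 there) bounds the adversarial target risk for an arbitrary multiclass scoring class. We know of no sharper bound for their algorithm. The proof establishes robust generalization in every domain. This is expensive, because the adversarial loss class can be arbitrarily more complex than the standard one [16].

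We show that the intermediate models need not generalize robustly. An intermediate model only has to be accurate under one perturbation, namely the drift that produces the next domain. That perturbation is unknown, but it does not depend on the training sample. Adversarial training therefore fits a hidden sample from the drifted distribution, and standard generalization theory applies to that sample.

Section 3 examines the existing bound, and Section 4 states our results. Proofs are in the appendix. Our contributions are as follows.

- For unmodified gradual AST, we prove a bound in which the adversarial complexity appears once, drift within the attack radius is free, and sampling errors add in squares (Theorem 4.6).
- For slow drift, we show that pooling adjacent domains gives a bound that does not grow as a fixed path is sampled more finely (Theorem 4.10).
- We prove matching lower bounds for the accumulated error, one for AST and one for all learners (Theorems 4.11 and 4.12).

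## 2 Preliminaries

### 2.1 Multiclass Margin Framework

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y=\{1,\dots,k\}$. A domain is a distribution on $\mathcal X\times\mathcal Y$, which includes the deterministic labels of [18]. Let $\mathcal F$ be a class of scoring functions $f:\mathcal X\to\mathbb R^k$, and let $h_f(x)=\arg\max_yf_y(x)$ with a fixed rule for ties. For $\rho>0$, the margin and the ramp loss are
$$\rho_f(x,y)=f_y(x)-\max_{y'\ne y}f_{y'}(x),\qquad \ell_f(x,y)=\min\{1,(1-\rho_f(x,y)/\rho)_+\}.$$
Thus $h_f(x)\ne y$ implies $\ell_f(x,y)=1$. We write
$$R_P(h)=P(h(X)\neq Y),\qquad R^{(\rho)}_P(f)=\mathbb E_P\,\ell_f(X,Y),\qquad R_P^{(\rho)}(f',f)=\mathbb E_P\,\ell_{f'}(X,h_f(X)).$$
We assume that suprema are measurable and that empirical minimizers exist. The letter $c$ denotes positive absolute constants.

### 2.2 Gradual Domain Adaptation

The domains $P_0,\dots,P_T$ are fixed in advance. The learner has a source model $f_0\in\mathcal F$ and independent unlabeled samples $S_1,\dots,S_T$. Each $S_t$ consists of $n$ i.i.d. inputs from $P_t$.

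As in [18], we use the Margin Disparity Discrepancy (MDD) [26] and the ideal joint loss:
$$d_{f,\mathcal F}(P,Q)=\sup_{f'\in\mathcal F}\big[R_Q^{(\rho)}(f',f)-R_P^{(\rho)}(f',f)\big],\qquad \lambda(P,Q)=\inf_{f\in\mathcal F}\big[R_P^{(\rho)}(f)+R_Q^{(\rho)}(f)\big].$$
We call $P$ and $Q$ *$(\Delta,\eta)$-close* if they have a coupling with
$$\Pr[\|X-X'\|_q>\Delta\text{ or }Y\ne Y']\le\eta.$$
Transport costs of this kind are standard in robustness theory [4].

### 2.3 Adversarial Self-Training

Fix $\epsilon>0$ and $q\in[1,\infty]$. Let $B_\epsilon(x)=\{z\in\mathcal X:\|z-x\|_q\le\epsilon\}$ and $\widetilde\ell_f(x,y)=\sup_{z\in B_\epsilon(x)}\ell_f(z,y)$. Replacing $\ell$ by $\widetilde\ell$ above defines $\widetilde R_P^{(\rho)}$. The adversarial risk is
$$\widetilde R_P(h)=P(\exists z\in B_\epsilon(X):h(z)\ne Y).$$

Write $h_t=h_{f_t}$. Gradual AST chooses, with arbitrary tie-breaking,
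$$f_t\in\arg\min_{f\in\mathcal F}\frac1{|S_t|}\sum_{x\in S_t}\widetilde\ell_f(x,h_{t-1}(x)).$$
Let $\widehat\gamma_t$ be the value of this objective at $f_t$, and put
$$\gamma_t=\inf_{f\in\mathcal F}\widetilde R_{P_t}^{(\rho)}(f,f_{t-1}),\qquad\Gamma=\sum_{t=1}^T\gamma_t,\qquad\widehat\Gamma=\sum_{t=1}^T\widehat\gamma_t.$$

## 3 What Does the Existing Bound Certify?

Let $d_t=d_{f_{t-1},\mathcal F}(P_{t-1},P_t)$ and $\lambda_t=\lambda(P_{t-1},P_t)$. Corollary 4.6 of [18] states that, with probability at least $1-\alpha$, the risk $\widetilde R_{P_T}(h_T)$ is at most
$$B_{\rm SL}=\widetilde R^{(\rho)}_{P_0}(f_0)+\sum_{t=1}^T(d_t+\lambda_t)+\Gamma+\frac2\rho\sum_{t=1}^T\widehat{\mathcal R}_t+6T\sqrt{\frac{\log(4T/\alpha)}{2n}}.$$
Here $\widehat{\mathcal R}_S(\mathcal G)=\frac2n\mathbb E_\varsigma\sup_{g\in\mathcal G}\sum_i\varsigma_ig(x_i)$ is the empirical Rademacher complexity, and $\widehat{\mathcal R}_t$ is its value on $S_t$ for the class
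$$\Big\{x\mapsto\inf_{z\in B_\epsilon(x)}\rho_{f'}(z,h_f(x)):f,f'\in\mathcal F\Big\}.$$
We have made the index $t$ explicit. We also take the worst margin over the ball, as the contraction step in [18] requires.

The statistical part of $B_{\rm SL}$ is at least of order $T/\sqrt n$. The bound also has a limitation that more data cannot remove.

**Proposition 3.1.** *With probability at least $1-\alpha$, the unadapted source model satisfies $R_{P_T}(h_0)\le2B_{\rm SL}$.*

So $B_{\rm SL}$ is small only when the source model is already accurate on the target. To explain the benefit of adaptation, a bound needs a different shift term.

## 4 Theoretical Analysis

Section 4.1 gives the main bound, and Section 4.2 treats slow drift. Section 4.3 gives the lower bounds, and Section 4.4 gives two examples.

### 4.1 Sharper Error Bounds for Gradual AST

We measure only the shift that remains after every point has been allowed to move by $\epsilon$.

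**Definition 4.1** (Residual Shift). A domain $P'$ is an *$\epsilon$-perturbation* of $P$ if it is the law of $(Z,Y)$ for some triple $(X,Y,Z)$ with $(X,Y)\sim P$ and $Z\in B_\epsilon(X)$ almost surely. The residual shift from $P'$ to $Q$ is
$$\tau_f(P',Q)=\min\big\{\mathrm{TV}(P',Q),\ d_{f,\mathcal F}(P',Q)+\lambda(P',Q)\big\}.$$

**Lemma 4.2.** *Every $f\in\mathcal F$ satisfies $R_Q(h_f)\le R_{P'}(h_f)+\tau_f(P',Q)$. If $P$ and $Q$ are $(\epsilon,\eta)$-close, then some $\epsilon$-perturbation $P'$ of $P$ has $\mathrm{TV}(P',Q)\le\eta$.*

The choice $P'=P$ is always allowed, and it gives at most the shift term of [18].

**Definition 4.3** (Standard and Adversarial Complexity). For a class $\mathcal G$ of $[0,1]$-valued functions, let $N(\mathcal G,r,m)$ be the largest $\ell_\infty$ covering number, at radius $r$, of its restriction to $m$ points. Put
$$\mathfrak C_n(\mathcal G)=\int_0^1\min\Bigg\{1,\sqrt{\frac{1+\log N(\mathcal G,u/3,2n)}{n}}\Bigg\}\,du.$$
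We write $\mathfrak C_n$ for the class $\{\ell_f:f\in\mathcal F\}$ and $\widetilde{\mathfrak C}_n$ for $\{\widetilde\ell_f:f\in\mathcal F\}$.

Both quantities are at least $n^{-1/2}$. For finite $\mathcal F$, both are at most $\sqrt{(1+\log|\mathcal F|)/n}$. We first consider a single step.

**Theorem 4.4** (One Step of AST). *Fix a teacher $f$, a domain $Q$ and an $\epsilon$-perturbation $Q'$ of $Q$. Let $x_1,\dots,x_n$ be independent points whose laws average to the input marginal of $Q$. Put $\widehat\gamma(f')=\frac1n\sum_i\widetilde\ell_{f'}(x_i,h_f(x_i))$. On an enlarged probability space there are random variables $\zeta,\widetilde\zeta\ge0$, with $\mathbb Ee^{n\zeta^2/4}\le2$ and $\mathbb Ee^{n\widetilde\zeta^2/4}\le2$, such that all $f'\in\mathcal F$ satisfy*
$$R_{Q'}(h_{f'})\le R_Q(h_f)+\big(\sqrt{\widehat\gamma(f')}+2\mathfrak C_n+\zeta\big)^2,\tag{1}$$
$$\widetilde R_{Q}(h_{f'})\le R_Q(h_f)+\big(\sqrt{\widehat\gamma(f')}+2\widetilde{\mathfrak C}_n+\widetilde\zeta\big)^2.\tag{2}$$

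*Remark* 4.5. Inequality (1) involves no adversarial complexity, although the learner does not know $Q'$. It controls the quality of the next pseudo-labels. We need (2) only on the target.

**Theorem 4.6** (Main Result). *Fix any $\epsilon$-perturbations $P_t'$ of $P_t$ for $0\le t<T$, and let $\tau_t=\tau_{f_{t-1}}(P'_{t-1},P_t)$. For $\alpha\in(0,1)$ put*
$$\mathcal E=(T-1)\,\mathfrak C_n^2+\widetilde{\mathfrak C}_n^2+\frac{\log(2/\alpha)}n.$$
*Each of the following holds with probability at least $1-\alpha$.*

*(a) Gradual AST satisfies*
$$\widetilde R_{P_T}(h_T)\le\widetilde R_{P_0}(h_0)+\sum_{t=1}^T\tau_t+\big(\sqrt\Gamma+5\sqrt{\mathcal E}\big)^2.\tag{3}$$

*(b) The clean risk $R_{P_T}(h_T)$ obeys the same bound with $\widetilde{\mathfrak C}_n$ replaced by $\mathfrak C_n$.*

*(c) If each $f_t\in\mathcal F$ is computed from $S_1,\dots,S_t$ by an arbitrary rule, then (3) holds with last term $(\sqrt{\widehat\Gamma}+4\sqrt{\mathcal E})^2$.*

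*Remark* 4.7. The last term of (3) equals $\Gamma+10\sqrt{\Gamma\mathcal E}+25\mathcal E$, so $\Gamma$ keeps the coefficient one that it has in $B_{\rm SL}$. The perturbations $P_t'$ are used only in the analysis. One choice gives $\tau_t\le d_t+\lambda_t$. If consecutive domains are $(\epsilon,0)$-close, another choice removes the shift term entirely. Part (c) allows inexact minimization and is stated in terms of training losses.

The standard complexity can be bounded in Rademacher terms. Let $\mathcal R_n$ be the supremum of $\widehat{\mathcal R}_S(\{\rho_f:f\in\mathcal F\})$ over $S\in(\mathcal X\times\mathcal Y)^n$.

**Lemma 4.8.** $\ \mathfrak C_n\le c\log^2(2n)\,\big(\mathcal R_n/\rho+n^{-1/2}\big)$.

For example, take binary ReLU networks of depth $J$ with a Frobenius norm bound on each layer. Let $W$ be the product of these bounds, and let $\mathcal X$ lie in the Euclidean unit ball. Then $\mathcal R_n\le cW\sqrt{J/n}$ [10, Theorem 1]. The accumulated part of $\mathcal E$ is therefore $\widetilde O(T(1+JW^2/\rho^2)/n)$, whatever the width, input dimension or attack norm.

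Our complexities are worst-case over samples, whereas $\widehat{\mathcal R}_t$ is empirical. The next bound covers the instances where this matters. With $P'_t=P_t$, it is never larger than $B_{\rm SL}$.

**Proposition 4.9.** *With probability at least $1-\alpha$, gradual AST satisfies*
$$\widetilde R_{P_T}(h_T)\le\widetilde R_{P_0}(h_0)+\sum_t\tau_t+\Gamma+\frac1\rho\sum_t\widehat{\mathcal R}_t+\sqrt{\frac{8T\log(1/\alpha)}n}.$$

**Comparison with Previous Work.** Suppose the standard and adversarial complexities have orders $\sqrt{C/n}$ and $\sqrt{\widetilde C/n}$. To bring its statistical error below $\delta$, the bound of [18] needs $n\gtrsim T^2\widetilde C/\delta^2$. Theorem 4.6 needs only
$$n\gtrsim(TC+\widetilde C)\,\frac{\Gamma+\delta}{\delta^2}.$$
In the range of interest, $\Gamma\le1$, the product $T^2\widetilde C$ becomes the sum $TC+\widetilde C$.

The bounds of [20, 12] concern non-adversarial Lipschitz losses. They contain both the full Wasserstein path length and a $T/\sqrt n$ term. Kumar et al. [14] showed that a margin absorbs small $\infty$-Wasserstein shifts, and this idea underlies Definition 4.1. Their analysis is for linear classifiers and is exponential in $T$. Saberi et al. [17] eliminate error propagation with a different algorithm, given a known and suitably compatible family of distributions. That result and ours do not imply each other.

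### 4.2 Pooling Removes the Growth in $T$

If each step moves the data by only $\epsilon/s$, one robust model can label $s$ domains. Let $T=Ms+1$. Define $Q_0=P_0$, $Q_{M+1}=P_T$ and
$$Q_j=\frac1s\sum_{i=1}^sP_{(j-1)s+i},\qquad 1\le j\le M.$$
*AST with window $s$* runs $M$ stages on the corresponding pooled samples, followed by one stage on $S_T$. In this context, $\Gamma$ is the sum of its $M+1$ fitting losses on $Q_1,\dots,Q_{M+1}$. The case $s=1$ is gradual AST.

**Theorem 4.10.** *Suppose $P_{t-1}$ and $P_t$ are $(\epsilon/s,\eta_t)$-close for every $t$. Put*
$$\mathcal E_s=M\mathfrak C_{sn}^2+\widetilde{\mathfrak C}_n^2+\frac{\log(2/\alpha)}n,\qquad\mathrm{opt}_j=\inf_{f\in\mathcal F}\widetilde R^{(\rho)}_{Q_j}(f).$$
*With probability at least $1-\alpha$, the output $h$ of AST with window $s$ satisfies both*
$$\widetilde R_{P_T}(h)\le\widetilde R_{P_0}(h_0)+\sum_t\eta_t+\big(\sqrt\Gamma+5\sqrt{\mathcal E_s}\big)^2,\tag{4}$$
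$$\widetilde R_{P_T}(h)\le3^{M+1}\Big(\widetilde R_{P_0}(h_0)+\sum_t\eta_t+\sum_{j=1}^{M+1}\mathrm{opt}_j+25\mathcal E_s\Big).\tag{5}$$

Let $L=T\epsilon/s$ be the bound on the path length, so that $M\le L/\epsilon$. If $\mathfrak C_{sn}^2\le C/(sn)$, then
$$M\mathfrak C_{sn}^2\le\Big(\frac L\epsilon\Big)^2\frac C{nT}.$$
On a fixed path, $\Gamma$ thus has a bounded number of terms, and the accumulated sampling term decreases with $T$. Bound (5) is exponential in $L/\epsilon$, but it contains no quantity that depends on the training run.

### 4.3 Matching Lower Bounds

Both results hold for $\mathcal X=\mathbb R^2$, $k=2$ and every $q,\epsilon,\rho$. The first shows that the statistical term of (3) is attained, however slow the drift.

**Theorem 4.11** (Lower Bound for AST). *Let $T,n,b$ be positive integers, let $0<\Delta\le\epsilon$, and let $Tb/(8n)\le G\le1$. There are a class with $|\mathcal F|=T2^b+1$, a sequence of consecutively $(\Delta,0)$-close domains, a source model with $\widetilde R_{P_0}(h_0)=0$, and a tie-breaking rule for which gradual AST has $\Gamma\le G$ surely and*
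$$\mathbb E\big[R_{P_T}(h_T)-\Gamma\big]\ge\frac1{12}\sqrt{\frac{GTb}n}.$$

If $b\ge\log_2(T+1)$, then $\log|\mathcal F|\asymp b$. Integrating the tail bound (3) then bounds the same expectation above by $c\sqrt{GTb/n}$. The choice $G=Tb/(8n)$ gives the rate $T\log|\mathcal F|/n$.

**Theorem 4.12** (Lower Bound for All Learners). *Let $n,s,b\ge1$ and $M\ge6$ be integers, and let $T=Ms+1$. There are a class with $|\mathcal F|\le(M+2)2^{6b}$, a model $f_0\in\mathcal F$, and a finite family of domain sequences with a common source, with the following properties.*

1. *In every sequence, $\widetilde R_{P_0}(h_0)=0$ and consecutive domains are $(\epsilon/s,0)$-close. Under a suitable tie-breaking rule, AST with window $s$ has $\Gamma=0$ with probability at least $1-(M+1)2^{-b}$.*
2. *Every learner, even an improper one that knows the family and $P_0$, has on some sequence an expected clean target risk of at least*
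$$\frac1{60}\min\Big\{1,\frac{(M-5)\,b}{sn}\Big\}.$$

For $b\ge2\log_2(M+2)$, the lower bound is at least $c\min\{1,M\mathfrak C_{sn}^2\}$. Hence no algorithm can improve the order of the accumulated term in (4), or in (3) when $s=1$.

### 4.4 Two Toy Examples

**Example 4.13** (A Half Turn). Let $\mathcal X$ be the disc of radius 2, and let $q=2$, $\epsilon+\rho\le1$ and $T\ge\pi/\epsilon$. Take scores $f_w(x)=(\langle w,x\rangle,0)$ with $\|w\|_2\le1$. The domain $P_t$ puts label 1 at $u_t=(\cos\frac{\pi t}T,\sin\frac{\pi t}T)$ and label 2 at $-u_t$. The source model has $w=u_0$.

A teacher with zero adversarial loss on $P_{t-1}$ labels $P_t$ correctly. Then $w=u_t$ has zero loss, so $\gamma_t=\widehat\gamma_t=0$. The two atoms have equal adversarial margins, so $f_t$ has zero adversarial loss on $P_t$. By induction $\Gamma=0$, and (3) is $\widetilde O(T/n)$. However, $R_{P_T}(h_0)=1$. Proposition 3.1 therefore gives $B_{\rm SL}\ge1/2$ with probability at least $1-\alpha$, for every $n$.

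**Example 4.14** (One Payment Is Needed). This is essentially the construction of [16]. Let every domain be uniform on $D$ points $x_i\in\mathbb R^2$ with label 1 and disjoint attack balls. For each $A\subseteq[D]$ and $i\in A$, choose a point $z_{A,i}\in B_\epsilon(x_i)\setminus\{x_i\}$, with all these points distinct. Let $f_A$ have scores $(0,\rho)$ at its points $z_{A,i}$ and $(\rho,0)$ elsewhere. Start from $f_\emptyset$, so that the source risk and $\Gamma$ are zero.

Each input is exceptional for at most one $A$. Hence $\mathfrak C_n^2\le(1+\log(2n+1))/n$, while $\widetilde{\mathfrak C}_n^2\le(1+D)/n$. At constant confidence, (3) is $O((T\log(2n)+D)/n)$.

Now take $D=2n$, and let $A$ index the atoms missing from $S_T$. Then $f_A$ is a valid final output with adversarial risk at least $1/2$. So $\widetilde{\mathfrak C}_n$ cannot be deleted from Theorem 4.6(a).

## 5 Related Work

**Self-Training.** Robust self-training was analyzed without distribution shift by Carmon et al. [6]. Wei et al. [22] show that self-training corrects pseudo-labels under an expansion assumption, which we do not make.

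**Gradual Domain Adaptation.** The closest results [14, 20, 12, 17, 18] were discussed in Section 4.1. Recent flow-based methods [7, 13] construct the intermediate domains. Their bounds also sum the shifts along the path.

**Adversarial Training.** Adversarial complexities are studied in [25, 23], and for domain adaptation in [9, 21]. That robust accuracy implies accuracy under a nearby shift is known [24, 9]. Our point is that the conclusion holds even when robust generalization fails. Montasser [15] and Hanneke and Shaeiri [11] learn binary VC classes robustly at VC rates, on a fixed distribution, by bagging robust empirical minimizers. A device from that line of work, fixing one perturbation per example and applying ordinary VC theory, is closely related to (1). In our setting the drift supplies the perturbations, so no ensemble is needed.

**Optimistic Rates.** The single-scale step of Lemma A.1 is the classical relative-deviation margin argument [3, 8]. Lemma 4.8 follows the route of Srebro, Sridharan and Tewari [19].

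## 6 Conclusion

Gradual AST needs robust generalization only on the target. In the other domains, adversarial training absorbs drift at the cost of a squared standard complexity, and this cost has the optimal order.

Some limitations remain. As in [18], $\Gamma$ depends on the training run, and the inner maximization is exact. Inequality (1) requires that the drift not react to the samples. The lower bounds use specially constructed classes and tie-breaking rules, so particular classes may behave better.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.

[2] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

[3] P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*, 1998.

[4] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

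[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[6] Y. Carmon et al. Unlabeled data improves adversarial robustness. *NeurIPS*, 2019.

[7] Z. Chen et al. Rethinking the flow-based gradual domain adaptation: A semi-dual optimal transport perspective. arXiv:2602.01179.

[8] C. Cortes, M. Mohri, A. T. Suresh. Relative deviation margin bounds. arXiv:2006.14950.

[9] Y. Deng et al. On the hardness of robustness transfer: A perspective from Rademacher complexity over symmetric difference hypothesis space. arXiv:2302.12351.

[10] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[11] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[12] Y. He, H. Wang, B. Li, H. Zhao. Gradual domain adaptation: Theory and algorithms. arXiv:2310.13852.

[13] Y. Huang et al. Learning domain trajectories with flow matching for gradual domain adaptation. arXiv:2610.30685.

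[14] A. Kumar, T. Ma, P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

[15] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[16] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[17] A. H. Saberi et al. Gradual domain adaptation via manifold-constrained distributionally robust optimization. arXiv:2410.14061.

[18] L. Shi, W. Liu. Adversarial self-training improves robustness and generalization for gradual domain adaptation. *NeurIPS*, 2023.

[19] N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

[20] H. Wang, B. Li, H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*, 2022.

[21] Y. Wang et al. DART: A principled approach to adversarially robust unsupervised domain adaptation. arXiv:2402.11120.

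[22] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

[23] J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. arXiv:2406.05372.

[24] M. Yi et al. Improved OOD generalization via adversarial training and pre-training. *ICML*, 2021.

[25] D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

[26] Y. Zhang, T. Liu, M. Long, M. Jordan. Bridging theory and algorithm for domain adaptation. *ICML*, 2019.

# Appendix

## A Proofs

The standard concentration, symmetrization and contraction inequalities used below can be found in [5]. We also use the following fact: if $V\ge0$ and $\Pr[V>x]\le e^{-x}$ for all $x>0$, then $\mathbb Ee^{V/2}\le2$.

### A.1 Proof of Lemma 4.2

The total variation bound is immediate. For the MDD bound, every $f^*\in\mathcal F$ satisfies, pointwise,
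$$\mathbb 1[h_f(x)\ne y]\le\ell_{f^*}(x,h_f(x))+\ell_{f^*}(x,y),\qquad\ell_{f^*}(x,h_f(x))\le\ell_{f^*}(x,y)+\mathbb 1[h_f(x)\ne y].$$
The first holds because $h_{f^*}(x)$ cannot equal two different labels. The second holds because $\ell_{f^*}\in[0,1]$. Apply the first under $Q$, then the definition of the MDD, then the second under $P'$. This gives
$$R_Q(h_f)\le R_{P'}(h_f)+d_{f,\mathcal F}(P',Q)+R_{P'}^{(\rho)}(f^*)+R_Q^{(\rho)}(f^*).$$
Taking the infimum over $f^*$ proves the first claim.

For the second claim, take the coupling from Section 2.2. Set $Z=X'$ if $\|X-X'\|_q\le\epsilon$, and $Z=X$ otherwise. Then $(Z,Y)=(X',Y')$ with probability at least $1-\eta$. ∎

### A.2 Proof of Theorem 4.4

We first prove a deviation bound for square roots.

**Lemma A.1.** *Let $\omega_1,\dots,\omega_n$ be independent, with average law $\mu$ and empirical measure $\widehat\mu$. Let $\mathcal G$ be a class of $[0,1]$-valued functions. There is a random variable $\zeta\ge0$ with $\mathbb Ee^{n\zeta^2/4}\le2$ such that*
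$$\sqrt{\mu(g=1)}\le\sqrt{\widehat\mu g}+2\mathfrak C_n(\mathcal G)+\zeta\qquad\text{for all }g\in\mathcal G.$$

*Proof.* Let $\Psi(x)=\exp(nx_+^2/4)$, which is convex and nondecreasing. Fix $u\in(0,1)$. Let $N=N(\mathcal G,u/3,2n)$, let $\mathfrak c(u)$ be the integrand in Definition 4.3, and put
$$\xi_u=\sup_g\Big[\sqrt{\mu(g=1)}-\sqrt{\widehat\mu(g>1-u)}\Big].$$

**(I) One scale.** We claim that
$$\mathbb E\,\Psi(\xi_u-2\mathfrak c(u))\le2.\tag{6}$$
Since $\xi_u\le1$, we may assume $\mathfrak c(u)<1$. Take an independent copy $(\omega'_i)$ of the sample, with empirical measure $\widehat\mu'$. Define $\xi'_u$ by replacing $\mu$ with $\widehat\mu'$ in $\xi_u$.

Swapping each pair $\omega_i,\omega_i'$ with an independent fair coin preserves the joint law. Fix the $2n$ points and a $(u/3)$-cover of size at most $N$. To each cover vector $v$ associate the set $A$ of indices at which $v>1-u/2$. If $v$ covers $g$, then on these points
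$$\{g=1\}\subseteq A\subseteq\{g>1-u\}.$$

Let $a$ and $a'$ count the elements of $A$ in the two samples after swapping. Then $a'-a$ is a sum of at most $|A|=a+a'$ independent signs. By Hoeffding's inequality, $a'-a\le\sqrt{2|A|x}$ except with probability $e^{-x}$. Since $\sqrt a+\sqrt{a'}\ge\sqrt{|A|}$, this implies $\sqrt{a'}-\sqrt a\le\sqrt{2x}$. A union bound over the cover gives
$$\Pr\Big[\xi'_u>\sqrt{2(\log N+x)/n}\Big]\le e^{-x}.$$
Hence $\mathbb E\,\Psi\big(\xi_u'-\sqrt{2\log N/n}\big)\le2$.

For any event $E$ with $p=\mu(E)>0$, we have $\operatorname{Var}\widehat\mu'(E)\le p/n$. Therefore
$$\mathbb E\big|\sqrt{\widehat\mu'(E)}-\sqrt p\big|\le\mathbb E|\widehat\mu'(E)-p|/\sqrt p\le n^{-1/2}.$$
It follows that $\xi_u\le\mathbb E[\xi_u'\mid\omega_1,\dots,\omega_n]+n^{-1/2}$. Since $\sqrt{2\log N}+1\le2\sqrt{1+\log N}$, Jensen's inequality proves (6).

**(II) Averaging over scales.** We have $\int_0^1\widehat\mu(g>1-u)\,du=\widehat\mu g$. By the definition of $\xi_u$ and concavity of the square root,
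$$\sqrt{\mu(g=1)}\le\int_0^1\Big(\sqrt{\widehat\mu(g>1-u)}+\xi_u\Big)du\le\sqrt{\widehat\mu g}+\int_0^1\xi_u\,du.$$
Put $\zeta=\big(\int_0^1(\xi_u-2\mathfrak c(u))\,du\big)_+$. Jensen's inequality and (6) give $\mathbb E\Psi(\zeta)\le2$. ∎

***Proof of Theorem 4.4.*** Let $(X,Y,Z)$ be the triple that defines $Q'$. Separating the event $h_f(X)\ne Y$ gives
$$R_{Q'}(h_{f'})\le R_Q(h_f)+\Pr[\ell_{f'}(Z,h_f(X))=1],\tag{7}$$
$$\widetilde R_Q(h_{f'})\le R_Q(h_f)+\Pr[\widetilde\ell_{f'}(X,h_f(X))=1].\tag{8}$$

Independently for each $i$, draw $z_i$ from the conditional law of $Z$ given $X=x_i$. The pairs $\omega_i=(z_i,h_f(x_i))$ are independent, and their average law is that of $(Z,h_f(X))$. Since $z_i\in B_\epsilon(x_i)$ almost surely,
$$\frac1n\sum_i\ell_{f'}(z_i,h_f(x_i))\le\widehat\gamma(f')\qquad\text{for all }f'\in\mathcal F.$$
Lemma A.1 for the class $\{\ell_{f'}\}$, combined with (7), gives (1). Lemma A.1 for the class $\{\widetilde\ell_{f'}\}$ and the pairs $(x_i,h_f(x_i))$, combined with (8), gives (2). ∎

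### A.3 Proof of Theorem 4.6

We prove a slightly more general form, which Theorem 4.10 needs. Let $S_t$ consist of $n_t\ge n$ independent points whose laws average to the input marginal of $P_t$. Put $C_t=\mathfrak C_{n_t}$ for $t<T$, put $C_T=\widetilde{\mathfrak C}_{n_T}$, and let $\mathcal E=\sum_tC_t^2+\log(2/\alpha)/n$. Below, $\|\cdot\|$ is the Euclidean norm over $t$.

**(I) The recursion.** Let $r_t=R_{P_t}(h_{t-1})$ for $1\le t\le T$. Let $r_{T+1}=\widetilde R_{P_T}(h_T)$ and $\tau_{T+1}=0$. By Lemma 4.2,
$$r_1\le R_{P_0'}(h_0)+\tau_1\le\widetilde R_{P_0}(h_0)+\tau_1.$$
Condition on everything before step $t$. This fixes the teacher and leaves the law of $S_t$ unchanged. For $t<T$, apply (1) and Lemma 4.2. For $t=T$, apply (2). In both cases
$$r_{t+1}\le r_t+\tau_{t+1}+\big(\sqrt{\widehat\gamma_t}+2C_t+\zeta_t\big)^2,\tag{9}$$
where $\mathbb E[e^{n_t\zeta_t^2/4}\mid\text{past}]\le2$.

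**(II) Summing the deviations.** Jensen's inequality gives $\mathbb E[e^{n\zeta_t^2/4}\mid\text{past}]\le2^{n/n_t}$. This is at most $e^{nC_t^2}$, because $C_t^2\ge1/n_t$. By the tower property,
$$\mathbb Ee^{n\|\zeta\|^2/4}\le e^{n\|C\|^2}.$$
By Markov's inequality, $\|\zeta\|\le2\sqrt{\mathcal E}$ with probability at least $1-\alpha/2$. On this event, the triangle inequality gives
$$\sum_t\big(\sqrt{\widehat\gamma_t}+2C_t+\zeta_t\big)^2\le\big(\sqrt{\widehat\Gamma}+4\sqrt{\mathcal E}\big)^2.$$
We have not yet used that $f_t$ is a minimizer, so summing (9) proves (c).

**(III) Passing from $\widehat\Gamma$ to $\Gamma$.** Condition on the past. Take any $f\in\mathcal F$ and let $m=\widetilde R_{P_t}^{(\rho)}(f,f_{t-1})$. By Bernstein's inequality, except with probability $e^{-x}$, the training loss of $f$ is at most
$$m+\sqrt{2mx/n_t}+x/(3n_t)\le\big(\sqrt m+\sqrt{x/(2n_t)}\big)^2.$$
The same bound then holds for the minimum $\widehat\gamma_t$.

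Let $\beta_t=(\sqrt{\widehat\gamma_t}-\sqrt{\gamma_t})_+$. Letting $m\downarrow\gamma_t$ gives $\Pr[2n_t\beta_t^2>x\mid\text{past}]\le e^{-x}$, so $\mathbb E[e^{n_t\beta_t^2}\mid\text{past}]\le2$. The argument of (II) now gives $\|\beta\|\le\sqrt{\mathcal E}$ with probability at least $1-\alpha/2$.

Put $v_t=2C_t+\zeta_t+\beta_t$. With probability at least $1-\alpha$,
$$r_{t+1}\le r_t+\tau_{t+1}+(\sqrt{\gamma_t}+v_t)^2\ \text{ for all }t,\qquad\|v\|\le5\sqrt{\mathcal E}.\tag{10}$$
Summing over $t$ and using the triangle inequality proves (a). For (b), use (1) with $Q'=Q=P_T$ in the last step. ∎

### A.4 Proof of Lemma 4.8

Let $\mathcal G=\{\ell_f\}$ and $R_*=\mathcal R_n/\rho$. By contraction, $\widehat{\mathcal R}_S(\mathcal G)\le R_*$ for every $S$.

Suppose $\mathcal G$ shatters $D\le n$ points at width $w$. Form a sample of size $n$ in which each of these points is repeated at least $n/(2D)$ times. A sum of $l$ independent signs has expected absolute value at least $\sqrt{l/2}$. Therefore
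$$R_*\ge\frac2n\,wD\sqrt{\frac n{4D}}=w\sqrt{D/n}.$$
For $w>R_*$ this excludes $D=n$. Hence the fat-shattering dimension satisfies $\mathrm{fat}(w)\le nR_*^2/w^2<n$.

We use the covering theorem of [1] (see [2, Theorem 12.8]). For a $[0,1]$-valued class, $0<r\le1$ and $m\ge\mathrm{fat}(r/4)$, it gives
$$\log N(\mathcal G,r,m)\le c\,(1+\mathrm{fat}(r/4))\log^2(2m/r).$$
For $u>u_0:=12R_*+n^{-1/2}$, it follows that $\mathfrak c(u)\le c\log(2n)(n^{-1/2}+R_*/u)$. For $u\le u_0$ we use $\mathfrak c(u)\le1$. Integrating over $u$ proves the lemma. ∎

### A.5 Proofs of Propositions 4.9 and 3.1

Let $m_t=\widetilde R_{P_t}^{(\rho)}(f_t,f_{t-1})$. At step $t$, the last terms of (7) and (8) are at most $m_t$. Hence $r_{t+1}\le r_t+\tau_{t+1}+m_t$.

Condition on the past. Let $\mathcal G_t=\{x\mapsto\widetilde\ell_f(x,h_{t-1}(x)):f\in\mathcal F\}$, let $\widehat P_t$ be the empirical measure of $S_t$, and put
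$$\phi_t=\sup_{g\in\mathcal G_t}(P_tg-\widehat P_tg)+\widehat\gamma_t-\gamma_t-\widehat{\mathcal R}_{S_t}(\mathcal G_t).$$
Contraction gives $m_t\le\gamma_t+\widehat{\mathcal R}_t/\rho+\phi_t$.

Symmetrization and the inequality $\mathbb E[\widehat\gamma_t\mid\text{past}]\le\gamma_t$ give $\mathbb E[\phi_t\mid\text{past}]\le0$. Changing one sample point changes $\phi_t$ by at most $4/n$. The bounded differences inequality therefore gives $\mathbb E[e^{x\phi_t}\mid\text{past}]\le e^{2x^2/n}$ for $x\ge0$. By the tower property and a Chernoff bound, with probability at least $1-\alpha$,
$$\sum_tm_t\le\Gamma+\frac1\rho\sum_t\widehat{\mathcal R}_t+\sqrt{8T\log(1/\alpha)/n}.\tag{11}$$
Summing the recursion proves Proposition 4.9.

For Proposition 3.1, work on the event (11). Taking $P_t'=P_t$ gives $R_{P_T}(h_T)\le B_{\rm SL}$. Let $U_t=R^{(\rho)}_{P_t}(f_0,f_t)$. The predicted label has the largest margin, so $U_0\le\widetilde R_{P_0}^{(\rho)}(f_0)$. Moreover,
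$$U_t\le R_{P_t}^{(\rho)}(f_0,f_{t-1})+P_t(h_t\ne h_{t-1})\le U_{t-1}+d_t+m_t.$$
Thus $U_T\le B_{\rm SL}$, and $R_{P_T}(h_0)\le U_T+R_{P_T}(h_T)\le2B_{\rm SL}$. ∎

### A.6 Proof of Theorem 4.10

Glue the given couplings into a Markov chain $(X_t,Y_t)_{t=0}^T$. Let $I$ be independent of the chain and uniform on $\{1,\dots,s\}$. Put $t_0=0$, $t_j=(j-1)s+I$ for $1\le j\le M$, and $t_{M+1}=T$.

Then $(X_{t_j},Y_{t_j})\sim Q_j$ and $t_j-t_{j-1}\le s$. By a union bound, $Q_{j-1}$ and $Q_j$ are $(\epsilon,\bar\eta_j)$-close, where
$$\bar\eta_j=\mathbb E_I\sum_{t_{j-1}<t\le t_j}\eta_t,\qquad\text{so that}\qquad\sum_j\bar\eta_j=\sum_t\eta_t.$$
By Lemma 4.2, we can choose perturbations with $\tau_j\le\bar\eta_j$. Apply Section A.3 to $Q_0,\dots,Q_{M+1}$ with sample sizes $sn,\dots,sn,n$. This proves (4).

Replacing true labels by pseudo-labels increases a $[0,1]$-valued loss by at most the teacher's error. So $\gamma_j\le\mathrm{opt}_j+r_j$. With $\bar\eta_{M+2}=0$, inequality (10) gives
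$$r_{j+1}\le3r_j+\bar\eta_{j+1}+2\,\mathrm{opt}_j+2v_j^2.$$
Unrolling this over the $M+1$ stages and using $\sum_jv_j^2\le25\mathcal E_s$ proves (5). ∎

### A.7 Proof of Theorem 4.11

**(I) The construction.** Put $w=G/(2Tb)$ and $\theta=1/(4\sqrt{nw})$. The assumption on $G$ gives $\theta\le1$. Take $T$ groups, each consisting of $b$ pairs of atoms. Each pair has a light atom of mass $w(1-\theta)$ and a heavy atom of mass $w(1+\theta)$. One more atom carries the mass $1-G$. All true labels are 1. Number the atoms, and place atom $i$ at $(t\Delta,3\epsilon i)$ at time $t$. Consecutive domains are then $(\Delta,0)$-close.

For $t\ge1$, let $\sigma$ select one atom from each pair of group $t$. Let $F_{t,\sigma}$ consist of the selected atoms and all atoms of earlier groups. Define $f_{t,\sigma}$ on the closed square of half-side $\epsilon$ around the time-$t$ position of atom $i$: its scores there are $(0,\rho)$ if $i\in F_{t,\sigma}$, and $(\rho,0)$ otherwise. Outside these squares its scores are $(0,0)$. Define $f_0$ in the same way from time 0 and $F_0=\emptyset$. These functions form $\mathcal F$, and $\widetilde R_{P_0}(h_0)=0$.

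**(II) The run of AST.** At time $t$, a function with any other time index has margin zero somewhere in every attack ball. Its loss is therefore 1 at every atom. So both the empirical and the population minimum are attained among the $f_{t,\sigma}$, and we break ties in their favor. Write $F_t$ for the set chosen at step $t$.

Since $\Delta\le\epsilon$, the teacher gives label 2 exactly to the atoms of $F_{t-1}$. Also $F_{t-1}\subseteq F_{t,\sigma}$. Hence the loss of $f_{t,\sigma}$ is the mass of $F_{t,\sigma}\setminus F_{t-1}$. The population minimum selects all light atoms. AST selects the less frequently sampled atom of each pair, and we let it select the heavy atom in a tie.

Let $H$ be the total number of heavy selections. Summing over the steps gives
$$R_{P_T}(h_T)=\mathrm{mass}(F_T)=\Gamma+2w\theta H\le G.$$

**(III) The probability of a heavy selection.** If both atoms of a given pair had mass $w$, the atom called heavy would be selected with probability at least $1/2$. The $\chi^2$ divergence of the actual one-point law from that law is $2w\theta^2$. The Kullback–Leibler divergence for $n$ points is therefore at most $2nw\theta^2=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

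Thus each heavy atom is selected with probability at least $1/4$, and
$$\mathbb E[2w\theta H]\ge\frac{Tbw\theta}2=\frac18\sqrt{\frac{GTb}{2n}}\ge\frac1{12}\sqrt{\frac{GTb}n}.\qquad∎$$

### A.8 Proof of Theorem 4.12

**(I) The domains.** Take groups $g=1,\dots,M-5$, each consisting of $b$ cells. The cells are disjoint squares of side $10\epsilon$, and we use coordinates centered in each cell. Every cell has a hidden sign $\sigma\in\{\pm1\}$. Put
$$p=\min\Big\{\frac1{40sn},\frac1{2b(M-5)}\Big\},\qquad\varphi_g(t)=\min\Big\{1,\Big(\frac{t-(g-1)s}{6s}\Big)_+\Big\}.$$
At time $t$, a cell of group $g$ contains two atoms of mass $p$. The atom with label 1 is at
$$3\epsilon\big(1-\varphi_g(t),\ \sigma\varphi_g(t)\big),$$
and the atom with label 2 is at the opposite point. Any remaining mass sits, with label 1, at the center of one extra square.

The family is indexed by the hidden signs, and $P_0$ does not depend on them. In one step an atom moves by at most $\epsilon/s$ in $\ell_1$, and hence in $\ell_q$.

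**(II) The class.** Each function gives score $\rho$ to its predicted label and score 0 to the other label. It predicts 1 outside the cells. In each cell it follows one of three patterns:

- Pattern $O$ predicts 1 everywhere.
- Pattern $A_\sigma$, for $\sigma=\pm1$, predicts 1 exactly when $x_1+\sigma x_2>0$.

In a cell with sign $\sigma$, the atoms always satisfy $x_1+\sigma x_2=\pm3\epsilon$. An attack changes this value by at most $2\epsilon$, so $A_\sigma$ is robustly correct at all times. Whatever the sign, $A_{+1}$ is robustly correct when $\varphi_g=0$, and it labels both atoms correctly when $\varphi_g\le1/6$.

At stage $j$, give a cell of group $g\le j$ the *age* $j-g+1$. Let $\mathcal F_j$ consist of the functions with two properties. They use $A_{+1}$ in all groups $g>j$. Among groups $g\le j$, the cells whose pattern is not $O$ have total age at most $3b$. Bounding the indicator of the second condition by $2^{3b-\text{total age}}$ gives
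$$|\mathcal F_j|\le2^{3b}\prod_{a\ge1}(1+2\cdot2^{-a})^b\le(16e)^b\le2^{6b}.$$
Let $\mathcal F=\bigcup_{j=0}^{M+1}\mathcal F_j$. The source model is the only member of $\mathcal F_0$, and its adversarial source risk is zero.

**(III) The fitting losses vanish.** Say that a cell is *hit* in a stage if it contains a sample point of that stage. Let $K_j$ be the set of cells in groups $g\le j$ that were hit in every stage $g,\dots,j-1$. Let $L_j\subseteq K_j$ consist of those that are also hit in stage $j$. Let $W_j$ be the total age of $K_j$ at stage $j$.

In one stage, $r$ given cells are all hit with probability at most $(sn)^r(2p)^r\le20^{-r}$. Different stages are independent. We have
$$2^{W_j}\le\prod_{\text{cells of groups }g\le j}\big(1+2^{\text{age}}\,\mathbb 1[\text{cell}\in K_j]\big).$$
Expanding the product and taking expectations gives
$$\mathbb E\,2^{W_j}\le\prod_{a\ge1}\big(1+2^a20^{-(a-1)}\big)^b\le(3e^{2/9})^b\le4^b.$$
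Hence $\Pr[W_j>3b]\le2^{-b}$. With probability at least $1-(M+1)2^{-b}$, we have $W_j\le3b$ for all $1\le j\le M+1$. We work on this event.

For $U\subseteq K_j$, let $f_j^U\in\mathcal F_j$ use the true pattern $A_\sigma$ on $U$, and $O$ on the other cells of groups $g\le j$. Suppose inductively that the teacher at stage $j$ is $f_{j-1}^{L_{j-1}}$, where $L_0=\emptyset$.

The set $K_j$ is the union of $L_{j-1}$ and group $j$, if that group exists. In group $j$ we have $\varphi_j\le1/6$ throughout stage $j$. So the teacher labels the cells of $K_j$ and of all later groups correctly, and it gives label 1 to everything else. Thus $f_j^{K_j}$ has zero population loss against the teacher, which shows $\gamma_j=0$.

The function $f_j^{L_j}$ differs from $f_j^{K_j}$ only on cells that are not hit in stage $j$. It is therefore an empirical minimizer, and we select it. This selection depends only on the data: a cell of $L_j$ in group $g$ was hit in stage $g$, and that hit revealed its sign. This proves part 1.

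**(IV) Every learner errs.** Draw the signs independently and uniformly, and fix one cell. There are fewer than $6s$ times at which $0<\varphi_g(t)<1$. Let $E$ be the event that the cell contains no sample point at any of these times. Then
$$\Pr[E]\ge1-6sn\cdot2p\ge0.7.$$

The mass of the cell never depends on its sign. At all other times, neither does its unlabeled distribution. So on $E$, the sign is uniform given all the data.

At time $T$ the two atoms are at $(0,\pm3\epsilon)$, and changing the sign exchanges their labels. Any learner therefore has expected error at least $0.7p$ in this cell. Summing over the cells, its average risk over the family is at least
$$0.7\,p\,b(M-5)\ge\frac1{60}\min\Big\{1,\frac{(M-5)b}{sn}\Big\}.$$
Some choice of signs attains at least this average, which proves part 2. ∎
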